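# A Short Convergence Proof for Query-Driven Subgraph Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-TPP minimizes a nonlinear cost over subgraphs isomorphic to a query graph on $s$ vertices. Its main guarantee is a one-step error bound under weak restricted strong convexity with parameters $(\xi,\delta)$. We give a short, self-contained proof of a stronger bound, whose rate is of order $\delta$ instead of $\sqrt\delta$. The published statement is false without restrictions. We recover it, with its exact constants, for step sizes $\eta\le\xi$, all $\delta<1/2$, and the Euclidean projection on which its proof relies. The same argument recovers it for the printed $\ell_1$ projection when $s\delta<1/2$. Counterexamples show that none of these restrictions can be dropped.

## 1 Introduction

An anomaly in a network often has a known shape, such as a star of infected hosts. Wu *et al.* [2017] model the search for it as

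$$\min_{\mathbf x\in\mathbb R^n}\varphi(\mathbf x)\quad s.t.\ \ supp(\mathbf x)\in\mathcal M(\mathbb Q),\tag{1}$$

where $\mathcal M(\mathbb Q)$ lists the matches of a query graph $\mathbb Q$. Their Theorem 1 asserts that the algorithm Graph-TPP approaches the solution geometrically, up to a gradient term.

**Related work.** Two lines of analysis are closest to ours.

1) **Head-approximation based.** The proof of Wu *et al.* follows that of Zhou and Chen [2016]. It combines a symmetric-difference argument, a change of step size, two-sided gradient bounds, and a calculation imported from [Hegde *et al.*, 2014]. Its aim is to show that the selected match captures nearly the whole error. That error can occupy two matches, however, and the lower gradient bound applies convexity to a set that need not contain it. The proof also uses sets of size $3s$, while the hypothesis covers size $2s$. We know of no later proof for Graph-TPP; the follow-up [Wu *et al.*, 2019] treats a different algorithm.

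2) **Missed-mass based.** Analyses of CoSaMP [Needell and Tropp, 2009] and Subspace Pursuit [Dai and Milenkovic, 2009] bound the part of the target outside the working support. Bahmani *et al.* [2013] extend this to nonlinear costs. We borrow their division into selection, estimation and pruning, as presented by Song *et al.* [2013] following Foucart. We also borrow the standard device of splitting an index set into blocks. CoSaMP selects $2s$ indices and Subspace Pursuit minimizes again after pruning. Graph-TPP does neither, so their selection bounds do not apply. We use instead the fact that a pruned iterate is accurate on its own support. For least squares this fact appears in [Song *et al.*, 2013, Eq. (37)]; here we feed it into the *next* selection. Our auxiliary vector $\mathbf w$ is the one used in restricted approximate invertibility conditions [Chen and Maleki, 2026].

The contributions are as follows.

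- **A short proof.** One consequence of the hypothesis drives three elementary steps. The head-approximation argument disappears, and no earlier lemma is invoked.
- **A stronger guarantee.** For the Euclidean projection the bound contracts whenever $\delta\le1/8$. The published rate, with $\eta\le\xi$, requires $\delta<1/33$.
- **The limits of the statement.** Four counterexamples show why the published theorem must be qualified.

## 2 Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean norm. The vector $\mathbf x_A$ agrees with $\mathbf x$ on $A$ and is zero elsewhere, and $\nabla_A\varphi=(\nabla\varphi)_A$.

**Match Model.** Let $\mathbb G$ be a graph on $[n]$, and let $\mathbb Q$ have $s$ vertices. The family $\mathcal M(\mathbb Q)$ consists of the vertex sets of subgraphs of $\mathbb G$ isomorphic to $\mathbb Q$. Vertex attributes enter only through the differentiable cost $\varphi:\mathbb R^n\to\mathbb R$.

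**Target.** Fix any $\mathbf x^*$ with $\Phi:=supp(\mathbf x^*)\in\mathcal M(\mathbb Q)$, for instance a solution of (1). Let $I$ maximize $\|\nabla_I\varphi(\mathbf x^*)\|$ over $|I|\le2s$.

## 3 Preliminary: Projection Oracle

For $p\in\{1,2\}$, the $\ell_p$ oracle returns, with arbitrary tie-breaking,

$$\mathcal P(\mathbf z)\in\arg\max_{S\in\mathcal M(\mathbb Q)}\|\mathbf z_S\|_p.\tag{2}$$

Wu *et al.* print $p=1$ in their Eq. (4), but their introduction and their pruning inequality (9) use $p=2$. We treat both at once. If $S=\mathcal P(\mathbf z)$, cancelling the common coordinates gives $\|\mathbf z_{\Phi\setminus S}\|_p\le\|\mathbf z_{S\setminus\Phi}\|_p$. Hence

$$\|\mathbf z_{\Phi\setminus S}\|\le c\,\|\mathbf z_{S\setminus\Phi}\|,\qquad c=\begin{cases}1&p=2,\\ \sqrt s&p=1.\end{cases}\tag{3}$$

The proof uses only (3) and $|S|\le s$. It therefore also covers exact maximization over the matches of a spanning tree of $\mathbb Q$.

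## 4 Methodology

### 4.1 The Graph-TPP Algorithm

**Algorithm 1** [Wu *et al.*, 2017]. Fix $\eta>0$ and set $\mathbf x^0=\mathbf 0$. For $i=0,1,\dots$:

1. *Support.* Put $\Gamma=\mathcal P(\nabla\varphi(\mathbf x^i))$ and $\Omega=supp(\mathbf x^i-\eta\nabla_\Gamma\varphi(\mathbf x^i))$.
2. *Estimate.* Let $\mathbf b$ minimize $\varphi$ among vectors supported in $\Omega$.
3. *Prune.* Put $S=\mathcal P(\mathbf b)$ and $\mathbf x^{i+1}=\mathbf b_S$.

Every iterate has at most $s$ nonzero entries, so $|\Omega|\le2s$.

### 4.2 Theoretical Analysis

**Definition 1 (Weak Restricted Strong Convexity, WRSC).** Let $\xi>0$ and $0<\delta<1$. The cost $\varphi$ is $(\xi,\delta)$-WRSC if

$$\|\mathbf x-\mathbf y-\xi\nabla_A\varphi(\mathbf x)+\xi\nabla_A\varphi(\mathbf y)\|\le\delta\|\mathbf x-\mathbf y\|$$

whenever $|A|\le2s$ and $\mathbf x,\mathbf y$ are supported in $A$.

Such a cost is strongly convex on the vectors supported in $\Omega$, so $\mathbf b$ exists and is unique. Under WRSC, Theorem 1 of [Wu *et al.*, 2017] claims

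$$\|\mathbf x^{i+1}-\mathbf x^*\|\le\alpha\|\mathbf x^i-\mathbf x^*\|+\beta\|\nabla_I\varphi(\mathbf x^*)\|,\tag{4}$$

where

$$\alpha=\frac{2\sqrt2}{1-\delta}\Big(2\sqrt{\delta-\delta^2}+\big(2-\tfrac\eta\xi\big)\delta+1-\tfrac\eta\xi\Big),$$

$$\beta=\frac2{1-\delta}\Big(\xi+\frac{4\sqrt2(1-\delta)\xi}{1-2\delta}+\frac{\sqrt2(1-2\delta)\xi}{\sqrt{\delta-\delta^2}}+2(1-\sqrt2\eta)\Big).$$

**Theorem 1 (Graph-TPP Convergence).** *Let $\varphi$ be $(\xi,\delta)$-WRSC with $c^2\delta<1/2$, and let $0<\eta\le2\xi$. For every $i\ge0$,*

$$\|\mathbf x^{i+1}-\mathbf x^*\|\le\rho\|\mathbf x^i-\mathbf x^*\|+\tau\|\nabla_I\varphi(\mathbf x^*)\|,\tag{5}$$

*where*

$$\rho=\frac{4\sqrt2\,c\,\delta(1+\delta)}{1-\delta},\qquad\tau=\frac{2+4c+(1+3c)\delta}{1-\delta}\,\xi.$$

*If $\eta\le\xi$, then $\rho\le\alpha$ and $\tau\le\beta$, so (4) holds. (Proof in Appendix A.)*

For $\eta\le\xi$ we have $\alpha\ge4\sqrt{2\delta/(1-\delta)}$, so the published convergence condition $\alpha<1$ forces $\delta<1/33$. In that regime the hypothesis $c^2\delta<1/2$ is automatic for the $\ell_2$ oracle. It is also automatic for the $\ell_1$ oracle when $s\le16$.

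If $\rho<1$, iterating (5) gives

$$\|\mathbf x^i-\mathbf x^*\|\le\rho^i\|\mathbf x^*\|+\frac{\tau}{1-\rho}\|\nabla_I\varphi(\mathbf x^*)\|,$$

which yields the logarithmic iteration count in Theorem 2 of Wu *et al.*

**Theorem 2 (Necessity of the Restrictions).** *In each case below, (4) fails for some $(1,\delta)$-WRSC quadratic cost, with $\mathbf x^*$ the solution of (1).*

*(a) The $\ell_1$ oracle, $\eta=1$, $\delta\le1/100$ and $s\delta\ge625$.*

*(b) Either oracle, $\eta=1$ and $\delta>1/2$.*

*(c) Either oracle, $\eta=1$ and $\delta\le1/200$, if $\mathbf x^i$ may be any feasible vector instead of an iterate.*

*(d) Either oracle, any $\eta>1$, and all sufficiently small $\delta$.*

*(Proof in Appendix B.)*

At $\delta=1/2$ the constant $\beta$ is undefined. Thus, for the $\ell_2$ oracle, neither threshold in "$\delta<1/2$ and $\eta/\xi\le1$" can be raised. For the $\ell_1$ oracle, the threshold on $s\delta$ is optimal up to a constant factor.

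## 5 Conclusions

Graph-TPP converges because each iterate is already accurate on its own support, which leaves the gradient to locate only the missing part of the target. This gives the published inequality, with smaller constants, on the ranges above. The unrestricted statement is false. We have not determined the best constant in the condition on $s\delta$ for the $\ell_1$ oracle.

## A Proof of Theorem 1

*Proof.* Put

$$e_i=\|\mathbf x^i-\mathbf x^*\|,\qquad\varepsilon=\xi\|\nabla_I\varphi(\mathbf x^*)\|,\qquad\mathbf w(\mathbf z)=\mathbf z-\mathbf x^*-\xi\nabla\varphi(\mathbf z).$$

Let $|A|\le2s$. Then $\|\mathbf w(\mathbf x^*)_A\|\le\varepsilon$, and WRSC says that $\mathbf w(\cdot)_A$ is $\delta$-Lipschitz on vectors supported in $A$. For $\mathbf z$ supported in $A$, it follows that

$$\|\mathbf w(\mathbf z)_A\|\le\delta\|\mathbf z-\mathbf x^*_A\|+\sqrt2\,\delta\|\mathbf x^*_{A^c}\|+\varepsilon\le\sqrt3\,\delta\|\mathbf z-\mathbf x^*\|+\varepsilon.\tag{6}$$

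Indeed, passing from $\mathbf z$ to $\mathbf x^*_A$ costs the first term. To pass from $\mathbf x^*_A$ to $\mathbf x^*$, split $A$ into two sets of size at most $s$, apply WRSC on the union of each with $\Phi$, and add the squares. The second inequality is Cauchy–Schwarz.

Fix an iteration, and let $m=\|\mathbf x^*_{\Omega^c}\|$ be the missed mass.

**Estimate.** Since $\nabla_\Omega\varphi(\mathbf b)=\mathbf 0$, the vector $\mathbf v=\mathbf b-\mathbf x^*_\Omega$ equals $\mathbf w(\mathbf b)_\Omega$. So (6) gives

$$(1-\delta)\|\mathbf v\|\le\sqrt2\,\delta m+\varepsilon.\tag{7}$$

The error $\mathbf x^{i+1}-\mathbf x^*$ agrees with $\mathbf v$ on $supp(\mathbf x^{i+1})$. It agrees with $-\mathbf x^*$ outside $\Omega$, so $m\le e_{i+1}$. As $\delta<1/2$ and the iteration was arbitrary, we obtain

$$\|(\mathbf x^k-\mathbf x^*)_{supp(\mathbf x^k)}\|\le2\sqrt2\,\delta e_k+2\varepsilon\tag{8}$$

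for all $k\ge1$. This also holds for $k=0$, where the support is empty.

**Prune.** The error on $\Omega$ is $\mathbf b_S-\mathbf x^*_\Omega=\mathbf v_{S\cup\Phi}-\mathbf b_{\Phi\setminus S}$. By (3), $\|\mathbf b_{\Phi\setminus S}\|\le c\|\mathbf b_{S\setminus\Phi}\|\le c\|\mathbf v\|$. Hence $e_{i+1}^2\le m^2+(1+c)^2\|\mathbf v\|^2$. Inserting (7) and using the triangle inequality in $\mathbb R^2$,

$$\begin{aligned}(1-\delta)e_{i+1}&\le\sqrt{(1-\delta)^2+2(1+c)^2\delta^2}\;m+(1+c)\varepsilon\\&\le(1+\delta)m+(1+c)\varepsilon,\end{aligned}\tag{9}$$

because $2(1+c)^2\delta^2\le8c^2\delta^2\le4\delta$.

**Support.** Write $\mathbf x=\mathbf x^i$, $T=supp(\mathbf x)$, $\mathbf g=\xi\nabla\varphi(\mathbf x)$ and $\mathbf w=\mathbf w(\mathbf x)=\mathbf x-\mathbf x^*-\mathbf g$. For $j\notin\Omega$, we have $x_j=0$ if $j\notin\Gamma$, and $x_j=(\eta/\xi)g_j$ if $j\in\Gamma$. In both cases $|x_j-g_j|\le|g_j|$, so

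$$m\le\|\mathbf w_\Phi\|+\|\mathbf g_{\Phi\setminus\Omega}\|.$$

In the second case, $g_j\ne0$ forces $j\in T$. With $B=(\Gamma\setminus\Phi)\cup(\Gamma\cap\Phi\cap T)$, property (3) therefore gives

$$\|\mathbf g_{\Phi\setminus\Omega}\|^2\le\|\mathbf g_{\Phi\setminus\Gamma}\|^2+\|\mathbf g_{\Gamma\cap\Phi\cap T}\|^2\le c^2\|\mathbf g_B\|^2.$$

Now $\mathbf g=(\mathbf x-\mathbf x^*)-\mathbf w$, and $\mathbf x-\mathbf x^*$ vanishes on $B\setminus T$. Thus

$$m\le\|\mathbf w_\Phi\|+c\|\mathbf w_\Gamma\|+c\|(\mathbf x-\mathbf x^*)_T\|.$$

Bound these three terms by WRSC on $T\cup\Phi$, by (6) on $T\cup\Gamma$, and by (8), respectively:

$$m\le(1+\sqrt3\,c+2\sqrt2\,c)\delta e_i+(1+3c)\varepsilon\le4\sqrt2\,c\,\delta e_i+(1+3c)\varepsilon.$$

Substituting into (9) proves (5).

**The published constants.** Let $\eta\le\xi$. Since $c\sqrt{2\delta}\le1$,

$$(1-\delta)\rho\le4\sqrt\delta\,(1+\delta)\le2\sqrt{2\delta}\,\big(2\sqrt{1-\delta}+\sqrt\delta\big)\le(1-\delta)\alpha.$$

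The middle step holds because $2\sqrt{1-\delta}+\sqrt\delta-\sqrt2(1+\delta)$ is concave and is nonnegative at $0$ and $1/2$. Next, $\frac{1-\delta}{1-2\delta}\ge1+\delta$ and $\frac{\sqrt2}{\sqrt{\delta-\delta^2}}\ge2c$ give

$$(1-\delta)\beta/\xi\ge2+8\sqrt2(1+\delta)+4c(1-2\delta)-4\sqrt2.$$

The right side exceeds $(1-\delta)\tau/\xi$ by at least $4\sqrt2-11c\delta$, which is positive as $c\delta<1/2$. □

*Remark.* For $\eta>2\xi$, the only change is that $|x_j-g_j|\le(\eta/\xi-1)|g_j|$. So (5) still holds if $c$ is replaced by $c(\eta/\xi-1)$ in the hypothesis and the constants.

## B Proof of Theorem 2

*Proof.* For (a)–(c), let $\mathbb Q$ be a star, and let $\mathbb G$ consist of two disjoint copies of it, on vertex sets $\Phi$ and $\Psi$. Take $\varphi(\mathbf x)=\frac12\|\mathbf x-\mathbf y\|^2$, which is $(1,\delta)$-WRSC for every $\delta$. In each case $\|\mathbf y_\Phi\|>\|\mathbf y_\Psi\|$, so $\mathbf x^*=\mathbf y_\Phi$ solves (1), and $\|\nabla_I\varphi(\mathbf x^*)\|=\|\mathbf y_\Psi\|$.

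(a) Let $\mathbf y$ have entries $1,1/s,\dots,1/s$ on $\Phi$, and all entries $2/s$ on $\Psi$. The $\ell_1$ oracle prefers $\Psi$, so $\mathbf x^1=\mathbf y_\Psi$. The next iteration has $\Gamma=\Phi$, $\mathbf b=\mathbf y$ and $S=\Psi$. The algorithm thus stalls with error $\|\mathbf y\|>1$, and (4) would imply $1-\alpha<2\beta/\sqrt s$. For $\delta\le1/100$ we have $\alpha\le0.6$ and $\beta\le5/\sqrt\delta$, so this would force $s\delta<625$.

(b) Let $\mathbf y$ equal $2$ on $\Phi$ and $1$ on $\Psi$. Then $\mathbf x^1=\mathbf x^2=\mathbf x^*$, so (4) requires $\beta\ge0$. But with $t=2\delta-1>0$, the bound $\sqrt{\delta-\delta^2}\le1/2$ gives

$$(1-\delta)\beta/2\le3-2\sqrt2\,(t+1/t)<0.$$

(c) Let $\mathbf y=\mathbf 1_\Phi$ and $\mathbf x^i=2\cdot\mathbf 1_\Psi$. Then $\Gamma=\Psi$ and $\mathbf x^{i+1}=\mathbf 0$. The error goes from $\sqrt{5s}$ to $\sqrt s$, whereas $\nabla\varphi(\mathbf x^*)=\mathbf 0$ and $\alpha<0.42<1/\sqrt5$.

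(d) Let $\mathbb G$ be the path $1-2-3$, and let $\mathbb Q$ be an edge. Take $\mathbf x^*=(\delta/2,1,0)$ and

$$\varphi(\mathbf x)=\tfrac12\|\mathbf x-\mathbf x^*\|^2+\delta(x_2-1)x_3.$$

The Hessian is within $\delta$ of the identity in operator norm, so $\varphi$ is $(1,\delta)$-WRSC. Also $\nabla\varphi(\mathbf x^*)=\mathbf 0$ and $\nabla\varphi(\mathbf 0)=-(\delta/2,1,\delta)$. Hence $\Omega=\{2,3\}$ and $\|\mathbf x^1-\mathbf x^*\|\ge\delta/2$. Since $\|\mathbf x^*\|<2$, inequality (4) fails whenever $\alpha\le\delta/4$, which includes positive values of $\alpha$. For fixed $\eta>1$ this condition holds for all small $\delta$, because $\alpha\to2\sqrt2(1-\eta)<0$ as $\delta\to0$. □
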